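\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Commitment versus Professional Judgment:\\ A Short Proof of the Informativeness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao, Lu, and Yang (2026) compare two ways of overseeing an auditor: verifying her report in the light of a private signal, and committing to a verification level without the signal. Their main result is that the first is better exactly when the signal's informativeness exceeds an interior threshold. We give a short proof under the same assumptions: two equally likely states, quadratic costs large enough to keep choices interior, and a continuous, strictly Blackwell-ordered family of finite signals running from no information to full information. The proof converts the commitment payoff into a break-even probability of detecting an audit failure, and then holds audit effort fixed at the matching level. No equilibrium is solved in closed form. The same argument recovers their threshold for audit risk and shows that it lies strictly above the payoff threshold.
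\end{abstract}

\section{Introduction}

Investors who rely on an audit need someone to check the auditor's work. For public companies in the United States, this task passed after 2002 from peer reviewers to the Public Company Accounting Oversight Board (PCAOB). \citet{gly}, henceforth GLY, model the change as an exchange of expertise for commitment. In their Judgment Regime (Regime J), a stakeholder sees a private signal and then decides how intensively to verify a clean audit opinion. In their Commitment Regime (Regime C), he has no signal, but he fixes the intensity before the auditor chooses her effort.

GLY's main result, their Proposition 4, is that Regime J is better exactly when the signal's informativeness exceeds an interior threshold. The setting has two equally likely states, quadratic costs, and a continuous, strictly Blackwell-ordered family of signals. Most of the computation in their proof goes into the two extreme signals. They solve the equilibria in radicals. For the uninformative signal, they sign a difference of square roots by rationalizing it twice. For the perfect signal, they bound an expression containing the cube of a square root by a polynomial of degree eight in two parameters. They connect the extremes by following the equilibrium as the signal improves.

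We prove the same result without these steps. The stakeholder's equilibrium loss in Regime J is a decreasing function of one number, the probability that an audit failure is detected. Let $a^*$ be the probability at which this loss equals the loss under optimal commitment. To rank the regimes, fix the auditor's effort at her best reply to $a^*$, and ask whether the stakeholder's best reply to that effort detects failures with probability above $a^*$. This is a question about a single decision maker, and better information raises his detection probability.

The extreme signals then require almost no work. The optimal commitment verifies more than an uninformed stakeholder would like ex post, and this places $a^*$ below the committed level. A perfectly informed stakeholder exceeds the committed level, so he exceeds $a^*$. An uninformed stakeholder falls short of $a^*$, because otherwise committing to $a^*$ would be as good as the unique optimal commitment. The gap between $a^*$ and the committed level also gives a conclusion that GLY do not state: in their model, there is an interval of signals for which the stakeholder prefers Regime J although its audit risk is higher.

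\subsection{Related Literature}

The model and both threshold results are due to GLY, and theirs is the only earlier proof we know. Our Section \ref{sec:eq} re-derives the preliminary facts we need from their paper: the best replies, uniqueness of equilibrium, the formula for the payoff in Regime J, the effect of information at fixed effort, and the upper bound on the committed level. None is assumed. Our contribution is the break-even argument of Section \ref{sec:main}, which rests on the identities \eqref{eq:gap} and \eqref{eq:slope}, and the ordering of the thresholds.

The general ideas behind the argument are classical. Signals are ordered as in \citet{blackwell}. The variance identity in the proof of Proposition \ref{prop:info} is the usual reason why a more refined forecast has a better quadratic score \citep{degroot}. The advantage of moving first goes back to \citet{stackelberg}; see \citet{stengel} for a general treatment and \citet{leshem} for commitment in enforcement games. Locating a fixed point by testing the map at a given value is a standard device in comparing equilibria \citep{milgrom}.

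Section \ref{sec:model} recalls the model, and Section \ref{sec:eq} derives the loss in each regime. Section \ref{sec:main} gives the threshold result, Section \ref{sec:risk} treats audit risk, and Section \ref{sec:end} closes. Proofs are in the Appendix.

\section{Model Set-Up}
\label{sec:model}

We use GLY's model. A project costs $I>0$ and returns $X>2I$ in state $\theta=G$ and nothing in state $\theta=B$. The states are equally likely. An auditor chooses unobserved effort $\beta\in[0,1]$ at cost $k\beta^2/2$. Her report is always clean ($r=g$) in state $G$, and it is clean with probability $1-\beta$ in state $B$. A clean report in state $B$ is an \emph{audit failure}. A report that is not clean stops the project.

After a clean report, a stakeholder pays $ca^2/2$ to learn the state with probability $a\in[0,1)$. If he uncovers state $B$, the project is stopped and the auditor loses $L>0$. Otherwise the project goes ahead. The stakeholder's payoff is the net return on any investment, less his verification cost. As in GLY, $c>I$ and $k>L$, so that
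\[
i\equiv \frac{I}{c}\in(0,1),\qquad \lambda\equiv\frac{L}{2k}\in\Bigl(0,\frac12\Bigr).
\]
Our $\lambda$ is half of their audit incentive $l$. The regimes differ in timing and information.
\begin{itemize}
\item \textbf{Regime J.} The auditor chooses $\beta$. The stakeholder then sees the report and a private signal $s$, and chooses $a$.
\item \textbf{Regime C.} The stakeholder publicly commits to $a$ and receives no signal. The auditor then chooses $\beta$.
\end{itemize}

The signal takes values $\omega$ in a finite set and is independent of $r$ given $\theta$. Its likelihoods $\pi_q(\omega\mid\theta)$, which may vanish, are continuous in $q\in[0,1]$. The signal is uninformative at $q=0$ and reveals the state at $q=1$. For $q<q'$, the structure $\pi_{q'}$ strictly Blackwell dominates $\pi_q$. This means that $\pi_q$ is a garbling of $\pi_{q'}$, obtained from it by a randomization that does not depend on the state, while $\pi_{q'}$ is not a garbling of $\pi_q$.

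We study Perfect Bayesian Equilibrium, ignoring behavior after signal realizations of probability zero. The stakeholder's expected equilibrium payoffs are $U_J(q)$ and $U_C$.

\section{Equilibrium}
\label{sec:eq}

Two formulas apply in both regimes. Let $x$ be the probability that an audit failure, if it occurs, is detected. GLY call this the \emph{critical verification level}. The auditor minimizes $\frac12(1-\beta)xL+\frac12k\beta^2$, so her unique best reply is
\begin{equation}\label{eq:effort}
\beta=\lambda x.
\end{equation}
A clean report has probability $(2-\beta)/2$. Throughout, $E$ denotes expectation \emph{conditional on a clean report}. The stakeholder's expected payoff is $\frac12(X-I)-\frac c4\Lambda$, where his \emph{loss}
\begin{equation}\label{eq:loss}
\Lambda=2i(1-\beta)(1-x)+(2-\beta)E[a^2]
\end{equation}
adds the cost of undetected failures to the cost of verification.

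\subsection{Judgment Regime}

Fix $x\in[0,1]$ and suppose that effort is $\beta=\lambda x$. Let $Z$ be the indicator of $\theta=B$. After a clean report, the stakeholder minimizes $I(1-a)E[Z\mid s]+ca^2/2$, so his unique best reply is $a=iE[Z\mid s]$. By Bayes' rule, this reply detects an audit failure with probability
\begin{equation}\label{eq:A}
A(x,q)\equiv E[a\mid\theta=B]
=i\sum_\omega\frac{(1-\lambda x)\,\pi_q(\omega\mid B)^2}{(1-\lambda x)\,\pi_q(\omega\mid B)+\pi_q(\omega\mid G)},
\end{equation}
where $0/0=0$. Each summand is nonincreasing in $x$. It also lies between $0$ and $\pi_q(\omega\mid B)$, so it is continuous even where its denominator vanishes. Hence $A$ is continuous, nonincreasing in $x$, and takes values in $[0,i]$.

Because $a$ is a function of $s$, iterated expectations give
\begin{equation}\label{eq:square}
E[a^2]=iE[aZ]=i\,\frac{1-\beta}{2-\beta}\,A(x,q).
\end{equation}
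This identity yields both the equilibrium loss and the effect of information.

\begin{proposition}\label{prop:J}
For each $q$, Regime J has exactly one equilibrium. Its critical verification level $\bar a_q$ satisfies
\begin{equation}\label{eq:sign}
\sgn(\bar a_q-x)=\sgn\bigl(A(x,q)-x\bigr)\qquad\text{for all }x\in[0,1].
\end{equation}
The equilibrium loss is $\Lambda_J(\bar a_q)$, where
\[
\Lambda_J(x)\equiv i(1-\lambda x)(2-x)
\]
is strictly decreasing on $[0,1]$.
\end{proposition}

\begin{proposition}\label{prop:info}
For each $x\in[0,1]$, the function $A(x,\cdot)$ increases strictly from
\[
A(x,0)=i\,\frac{1-\lambda x}{2-\lambda x}\qquad\text{to}\qquad A(x,1)=i.
\]
\end{proposition}

\subsection{Commitment Regime}

By \eqref{eq:effort} and \eqref{eq:loss}, committing to $a=x$ gives the loss
\[
\Lambda_C(x)\equiv 2i(1-\lambda x)(1-x)+(2-\lambda x)x^2.
\]
We measure the excess of $x$ over the uninformed best reply by
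\[
D(x)\equiv(2-\lambda x)x-i(1-\lambda x)=(2-\lambda x)\bigl(x-A(x,0)\bigr).
\]
Subtraction and the product rule give, respectively,
\begin{align}
\Lambda_C(x)-\Lambda_J(x)&=xD(x),\label{eq:gap}\\
\Lambda_C'(x)&=2D(x)-\lambda\bigl[2i(1-x)+x^2\bigr].\label{eq:slope}
\end{align}
In \eqref{eq:slope}, the first term is the marginal loss at fixed effort. The second is the gain from deterrence, which pushes the optimal commitment above the uninformed best reply.

\begin{proposition}\label{prop:C}
The loss $\Lambda_C$ has a unique minimizer $a_C$ on $[0,1)$, which is the equilibrium commitment. It satisfies $0<a_C<i$ and $D(a_C)>0$.
\end{proposition}

\section{Main Results}
\label{sec:main}

We can now state GLY's Proposition 4.

\begin{proposition}\label{prop:main}
Under the assumptions of Section \ref{sec:model}, there is $q^\dagger\in(0,1)$ such that
\[
\sgn\bigl(U_J(q)-U_C\bigr)=\sgn(q-q^\dagger)\qquad\text{for all }q\in[0,1].
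\]
In particular, Regime J is strictly better for the stakeholder exactly when $q>q^\dagger$.
\end{proposition}

The key is the detection probability that Regime J needs in order to break even with Regime C. It does not depend on the signal.

\begin{lemma}\label{lem:even}
There is $a^*\in(0,a_C)$ with $\Lambda_J(a^*)=\Lambda_C(a_C)$, and it satisfies
\[
A(a^*,0)<a^*<A(a^*,1).
\]
\end{lemma}

Regime J is better when $\bar a_q>a^*$. By \eqref{eq:sign}, we can check this without finding $\bar a_q$: it is enough to compare $A(a^*,q)$ with $a^*$. Effort stays at $\lambda a^*$ in this comparison, so we need neither continuity nor monotonicity of the equilibrium in $q$. Lemma \ref{lem:even} settles the comparison for the two extreme signals, and Proposition \ref{prop:info} shows that the answer changes only once.

\section{Comparison of Audit Risk}
\label{sec:risk}

Audit risk is the probability that an audit failure occurs and escapes detection. At critical verification level $x$ and effort $\lambda x$, it equals $\frac12(1-\lambda x)(1-x)$. Regime J therefore matches the risk of Regime C at level $a_C$, whereas it matches the payoff at the lower level $a^*$. This gives GLY's Proposition 5 together with an ordering of the thresholds.

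\begin{proposition}\label{prop:risk}
Under the assumptions of Section \ref{sec:model}, there is $q^\ddagger\in(q^\dagger,1)$ such that Regime J has strictly higher audit risk than Regime C exactly when $q<q^\ddagger$.
\end{proposition}

For $q^\dagger<q<q^\ddagger$, more failures go undetected in Regime J, but its savings in verification costs more than compensate the stakeholder.

\section{Conclusions}
\label{sec:end}

In GLY's model, the choice between judgment and commitment reduces to whether one best reply clears one break-even level. This gives their main result without closed forms and shows that payoffs and audit risk rank the regimes differently over an interval of signals. We have not addressed their separate comparative statics of the thresholds in the cost parameters. Our argument uses the quadratic verification cost through \eqref{eq:square}, so other cost functions would need a substitute for that identity.

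\appendix
\section{Proofs}

\subsection{Proof of Proposition \ref{prop:J}}

Both players have unique best replies, so equilibria correspond to solutions of $A(x,q)=x$. The function $x\mapsto A(x,q)-x$ is continuous and strictly decreasing. It is nonnegative at $0$ and negative at $1$. It therefore has exactly one zero $\bar a_q$, and \eqref{eq:sign} holds.

At $x=\bar a_q$, substituting \eqref{eq:square} into \eqref{eq:loss} gives
\[
\Lambda=2i(1-\lambda x)(1-x)+i(1-\lambda x)x=\Lambda_J(x).
\]
The factors $1-\lambda x$ and $2-x$ are positive and strictly decreasing on $[0,1]$, so $\Lambda_J$ is strictly decreasing. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:info}}

The two likelihoods coincide at $q=0$ and have disjoint supports at $q=1$. The endpoint values thus follow from \eqref{eq:A}.

Fix $\beta=\lambda x$ and $q<q'$. Draw $s'$ according to $\pi_{q'}$, and garble it by independent randomization into a signal $s$ with structure $\pi_q$. The corresponding best replies are
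\[
a'=iE[Z\mid s']=iE[Z\mid s,s'],\qquad a=iE[Z\mid s]=E[a'\mid s].
\]
Consequently,
\[
E[(a')^2]-E[a^2]=E[(a'-a)^2].
\]
Suppose that the right side is zero. Then $E[Z\mid s,s']=E[Z\mid s]$, so $\theta$ and $s'$ are independent given $s$ and $r=g$. Conditioning on $r=g$ leaves both states possible and does not change either signal's distribution given $\theta$. The kernel $\Pr(s'\mid s,r=g)$ therefore garbles $\pi_q$ into $\pi_{q'}$, contrary to strict dominance. Hence $E[(a')^2]>E[a^2]$, and \eqref{eq:square} gives $A(x,q')>A(x,q)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:C}}

Since $\lambda<1/2$, we have $\Lambda_C''(x)=4+4\lambda i-6\lambda x>0$ on $[0,1]$. Since $D(0)=-i$ and $D(i)=i$, equation \eqref{eq:slope} gives
\[
\Lambda_C'(0)=-2i(1+\lambda)<0<i\bigl(2-\lambda(2-i)\bigr)=\Lambda_C'(i).
\]
Thus the minimizer $a_C$ is unique and lies in $(0,i)$. As $\Lambda_C'(a_C)=0$ and the bracket in \eqref{eq:slope} is positive, $D(a_C)>0$. \hfill$\square$

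\subsection{Proof of Lemma \ref{lem:even}}

By \eqref{eq:gap} and Proposition \ref{prop:C},
\[
\Lambda_J(a_C)<\Lambda_C(a_C)<\Lambda_C(0)=\Lambda_J(0).
\]
By continuity, some $a^*\in(0,a_C)$ satisfies $\Lambda_J(a^*)=\Lambda_C(a_C)$. Using \eqref{eq:gap} again, and the uniqueness of the minimizer,
\[
a^*D(a^*)=\Lambda_C(a^*)-\Lambda_C(a_C)>0.
\]
Therefore $A(a^*,0)<a^*<a_C<i=A(a^*,1)$. \hfill$\square$

\subsection{Proof of Proposition \ref{prop:main}}

By the choice of $a^*$, we have $U_J(q)-U_C=\frac c4\bigl(\Lambda_J(a^*)-\Lambda_J(\bar a_q)\bigr)$. Proposition \ref{prop:J} then gives
\[
\sgn\bigl(U_J(q)-U_C\bigr)=\sgn(\bar a_q-a^*)=\sgn\bigl(A(a^*,q)-a^*\bigr).
\]
The continuous function $q\mapsto A(a^*,q)-a^*$ is strictly increasing by Proposition \ref{prop:info}. It is negative at $0$ and positive at $1$ by Lemma \ref{lem:even}. Its unique zero is the required $q^\dagger\in(0,1)$. \hfill$\square$

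\subsection{Proof of Proposition \ref{prop:risk}}

Audit risk $\frac12(1-\lambda x)(1-x)$ is strictly decreasing on $[0,1]$. It is thus strictly higher in Regime J exactly when $\bar a_q<a_C$, which by \eqref{eq:sign} means $A(a_C,q)<a_C$. Proposition \ref{prop:C} gives $A(a_C,0)<a_C<A(a_C,1)$. By continuity and Proposition \ref{prop:info}, the condition is therefore equivalent to $q<q^\ddagger$ for some $q^\ddagger\in(0,1)$. It holds at $q^\dagger$, where $\bar a_{q^\dagger}=a^*<a_C$. Hence $q^\dagger<q^\ddagger$. \hfill$\square$

\end{document}
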